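# Pole-Zero Cancellation Attracts Adaptive Predictive Control under an Unknown One-Step Delay

Claude

*Autonomous unpublished manuscript*

*Abstract*—Model-free adaptive predictive control (MFAPC) combines a full-form dynamic linearization (FFDL) model, the projection estimator and a receding-horizon law. Estimated models with an unstable pole-zero cancellation form a set of measure zero. We prove that this set nevertheless attracts an open set of initial conditions. The result holds for every linear plant, and a class of nonlinear plants, whose input is delayed by exactly one step unknown to the controller. It requires pseudo orders $L_y\ge2$, $L_u\ge4$ and an estimator step in $(0,1/2]$, and it covers terminal-constraint predictive control, infinite-horizon predictive control and pole placement. After a sufficiently large set-point step from rest, every estimated model is controllable and is stabilized by the current controller, yet the tracking error grows like $k!$, up to exponential factors. The failure comes from replanning at every step. If each terminal-constraint plan is executed in full, the same estimator regulates every linear plant whose FFDL model is controllable, from almost every initial estimate and without a probing signal. A safeguarded version is globally exponentially convergent for nonlinear plants whose pseudo-gradient varies slowly in a compact set of controllable models.

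*Index Terms*—full-form dynamic linearization, adaptive predictive control, certainty equivalence, pole-zero cancellation, time delay

## I. INTRODUCTION

Model-free adaptive control estimates a pseudo-gradient (PG) vector from input-output increments and computes the input as if the estimate were exact [2]. Its one-step law relies on the current input affecting the next output, so it is unsuited to plants with delay. Zhang [1] proposed MFAPC to remove this restriction by predicting several steps ahead. However, the stability argument in [1] needs the coefficient of the current input increment to be bounded away from zero (inequality (36) there). It therefore leaves out the delayed plants that motivated the method.

For such plants MFAPC meets an old problem of indirect adaptive control. The classical convergence theorems assume that the estimated models stay away from pole-zero cancellations, which the projection algorithm does not guarantee [3], [4]. Many remedies are known. They include excitation [5]–[7], modification of the estimate [8]–[10], cyclic switching [11], projection onto a known convex set of controllable models [12], and the use of unfalsified models [13].

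These remedies do not tell us whether the unmodified algorithm really fails. The cancelling models have measure zero, and the gain becomes large near them, which excites the plant. One might therefore expect convergence from almost every initial condition. The familiar instability mechanisms do not address this question, since they use unmodeled dynamics [14] or disturbances [15]. The closest counterexample known to us is that of Shimkin and Feuer [16]. It shows that convergence results for persistently exciting inputs need the controller parameters to be frozen over blocks. We know of no earlier proof that cancellation attracts an open set when the plant is controllable, disturbance-free and in the model class.

This paper makes two contributions.

1) Almost-everywhere convergence is false. For $L_y\ge2$, $L_u\ge4$ and an estimator step in $(0,1/2]$, an unknown one-step delay creates an open set of initial conditions with factorial divergence (Theorem 1). This holds for every stabilizing design whose closed-loop polynomial depends continuously on the model, and it includes stable minimum-phase plants.

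2) Executing each terminal-constraint plan in full removes the obstruction. For linear plants with a controllable FFDL model, no change to the estimator is needed (Theorem 2). With a known bound on the PG and a limit on the size of each plan, the result extends to slowly varying controllable PG vectors (Theorem 3).

Block control has precedents, notably [17]. The proof of Theorem 2 follows the pattern of [18], where the input is bounded in terms of the signals it produces. Global convergence of Broyden's method on linear equations [19] is a static analogue. The new observation here is that one finitely supported trajectory identifies the plant, so the ordinary one-step estimator suffices.

Section II introduces the models. Section III gives the control laws and the results. Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

## II. DYNAMIC LINEARIZATION AND PREDICTIVE MODELS

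### A. System Model

Consider the plant

$$y(k+1)=f(y(k),\dots,y(k-n_y),u(k),\dots,u(k-n_u)),\qquad k\ge-1,\tag{1}$$

where $f$ is continuously differentiable with bounded gradient. Control starts at $k=0$. The set point $y^*$ is constant, and $e(k)=y(k)-y^*$.

The initial record consists of finitely many increments $\Delta y(j)$, $j\le0$, and $\Delta u(j)$, $j<0$. Earlier increments are taken to be zero. Let $I_0$ be the largest modulus in this record, so that $I_0=0$ for a plant at rest.

Write $n=L_y$, $m=L_u$, $p=n+m$, and

$$\Delta H(k)=[\Delta y(k),\dots,\Delta y(k-n+1),\Delta u(k),\dots,\Delta u(k-m+1)]^T.$$

If $n>n_y$ and $m>n_u$, the mean value theorem gives the FFDL model

$$\Delta y(k+1)=\phi(k)^T\Delta H(k),\tag{2}$$

where $\phi(k)$ is the PG vector. It is constant for a linear plant. Theorems 2 and 3 use (2). Theorem 1 uses only the next assumption, with no restriction on $n_y$ or $n_u$.

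*Assumption 1 (one-step delay):* The function $f$ does not depend on $u(k)$. For constants $b\ne0$ and $\gamma,L\ge0$, we have $|\partial f/\partial u(k-1)-b|\le\gamma$, and the moduli of the other partial derivatives sum to at most $L$.

Every linear plant with exactly this delay satisfies Assumption 1 with $\gamma=0$. With $M_k=\max_{j\le k}\max\{|\Delta y(j)|,|\Delta u(j-2)|\}$, the assumption gives

$$|\Delta y(k+1)-b\Delta u(k-1)|\le\gamma|\Delta u(k-1)|+LM_k,\qquad k\ge0.\tag{3}$$

### B. Predictive System Model

A *model* is a vector $\theta=[a_1,\dots,a_n,b_0,\dots,b_{m-1}]^T$, used as a constant PG in (2). Let $q$ be the backward shift, and put

$$A_\theta=(1-q)(1-a_1q-\dots-a_nq^n),\qquad B_\theta=b_0+b_1q+\dots+b_{m-1}q^{m-1}.$$

The model is $A_\theta e=qB_\theta\Delta u$. Zeros of $A_\theta$ in $|q|<1$ are unstable modes. The state is

$$x(k)=[e(k),\dots,e(k-n),\Delta u(k-1),\dots,\Delta u(k-m+1)]^T\in\mathbb R^p.$$

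Call $\theta$ *regular* if this state model is controllable. Equivalently, the Sylvester map

$$(X,Y)\mapsto A_\theta X+qB_\theta Y,\qquad \deg X\le m-1,\quad\deg Y\le n,\tag{4}$$

is a bijection onto the polynomials of degree at most $p$. Its determinant is a nonzero polynomial in $\theta$, so the regular models form an open set of full measure.

A linear state feedback has the form $X\Delta u=-Ye$ with $X(0)=1$. Its closed-loop polynomial is $P=A_\theta X+qB_\theta Y$. For a regular model, $P$ determines the feedback.

## III. CONTROL DESIGN AND STABILITY ANALYSIS

### A. Design of the Adaptive Predictive Controllers

The estimator is the usual projection algorithm [2], [3]:

$$\hat\phi(k+1)=\hat\phi(k)+\eta\,\Delta H(k)\,\frac{\Delta y(k+1)-\hat\phi(k)^T\Delta H(k)}{\mu+\|\Delta H(k)\|^2}.\tag{5}$$

Here $\mu\ge0$, and no update is made if $\Delta H(k)=0$. Predictions use the current estimate over the whole horizon. The cost is that of [1], with control horizon $N$ and $\lambda>0$:

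$$J=\sum_{i=1}^N e(k+i)^2+\lambda\sum_{i=0}^{N-1}\Delta u(k+i)^2.\tag{6}$$

Let $\mathcal O$ be the open set of models for which $A_\theta$ and $B_\theta$ have no common zero on $|q|=1$. It contains all regular models.

*Definition 1:* A *stabilizing design* is a continuous map $\theta\mapsto P_\theta$ from $\mathcal O$ to the real polynomials of degree at most $p$, such that $P_\theta(0)=1$ and $P_\theta$ has no zero in $|q|\le1$.

The corresponding *receding-horizon law* is

$$X\Delta u(k)=-Ye(k),\qquad A_\theta X+qB_\theta Y=P_\theta,\qquad\theta=\hat\phi(k).\tag{7}$$

*Lemma 1:* On regular models, each of the following is the feedback of a stabilizing design:

(i) the first move of the minimizer of (6) subject to $x(k+N)=0$, for any $N\ge p$, as in [20];

(ii) the first move of the minimizer of (6) for $N=\infty$;

(iii) pole placement with a fixed stable closed-loop polynomial.

Let $U_\theta(x)\in\mathbb R^N$ denote the whole minimizing input sequence in (i). The *block law* applies all $N$ moves of $U_{\hat\phi(jN)}(x(jN))$ before planning again. The estimator (5) still runs at every step.

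### B. Stability Analysis

*Theorem 1:* Let $L_y\ge2$, $L_u\ge4$ and $0<\eta\le1/2$. Fix a stabilizing design, $b\ne0$ and $L\ge0$. There exist a nonempty open set $\Omega\subset\mathbb R^p$ and $\gamma>0$ with the following property. Suppose that the plant satisfies Assumption 1, and that

$$\hat\phi(0)\in\Omega,\qquad e(0)\ne0,\qquad I_0+\sqrt\mu\le\gamma|e(0)|.\tag{8}$$

Then, under (5) and (7):

1) every $\hat\phi(k)$ is regular, so the control is always defined;

2) $\hat\phi(k)$ converges to a model whose polynomials $A$ and $B$ have a common zero in $|q|<1$;

3) $\log|e(k)|=k\log k+O(k)$ as $k\to\infty$.

Condition (8) contains an open set of initial estimates and initial records. It also includes a plant at rest that receives any sufficiently large set-point step.

*Remark 1:* In the trap, the estimated model is close to one with a double unstable pole and a cancelling zero. Its distance from that model is of order $1/k$, and the feedback gain is of order $k^2$. Each input increment is of order $k$ times the previous one, so the regressor points almost entirely along the newest input. The growing signal therefore reveals almost nothing about the remaining parameters. Because of the delay, the estimated zero and the two poles drift at matching rates, and they merge.

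*Remark 2:* The set $\Omega$ constructed below is small and far from the true PG. We give no lower bound on its measure. The estimate of $b_0$ keeps one sign throughout, so a reset triggered by a change of that sign never acts.

A long horizon without a terminal constraint does not give a uniform bound either.

*Corollary 1:* Fix a plant and initial data as in Theorem 1 for design (ii). Let $e_N$ be the error obtained by applying the first move of the unconstrained minimizer of (6) at every step. Then $\sup_k|e_N(k)|\to\infty$ as $N\to\infty$.

The block law behaves differently.

*Theorem 2:* Let (2) hold with a constant regular PG $\phi$. Let $N\ge p$, $\lambda>0$, $\mu>0$ and $0<\eta<2$, and use (5) with the block law. Fix any initial record and set point.

1) For Lebesgue-almost every $\hat\phi(0)$, all the estimates $\hat\phi(jN)$ are regular.

2) Whenever they are all regular, $e(k)\to0$ and $u(k)$ converges.

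The plant may be unstable or nonminimum phase, and may have any unknown delay that fits in the model. No assumption is made about the limit points of the estimates.

For a varying PG we add safeguards. Let $\bar b$ be a known bound on $\|\phi(k)\|$, and choose $K>0$.

- Take $\mu=0$ and $\|\hat\phi(0)\|\le\bar b$. After each update, project the estimate onto the ball of radius $\bar b$.
- If a plan has norm greater than $K\|x(jN)\|$, scale it down to that norm.
- If $\hat\phi(jN)$ is not regular, apply any input block of that norm which takes the estimated model from state zero to state zero. Such a block exists because the reachability matrix has rank less than $p\le N$.

*Theorem 3:* Let $N\ge p$, $\lambda>0$ and $0<\eta<2$. Let $\mathcal K$ be a compact set of regular models in the ball of radius $\bar b$. There is a $K_{\min}$ such that, for every $K>K_{\min}$, there are $\gamma,C>0$ and $\varrho<1$ with the following property. If (2) holds with

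$$\phi(k)\in\mathcal K,\qquad\|\phi(k+1)-\phi(k)\|\le\gamma\quad\text{for all }k\ge0,$$

then the safeguarded block law gives $\|x(k)\|\le C\varrho^k\|x(0)\|$ for all initial data, and $u(k)$ converges.

The set $\mathcal K$ need not be convex, and it enters the controller only through the choice of $\bar b$ and $K$. In particular, Theorem 3 covers every plant (1) with $n_y<n$ and $n_u<m$ whose gradient stays sufficiently close to one regular model.

## IV. EXAMPLE

This example is analytical. Take the linear part of the simulation plant in [1], and delay its input by one step:

$$y(k+1)=0.6y(k)-0.1y(k-1)+1.8u(k-1)-0.15u(k-2).$$

Its nonzero poles are $0.3\pm0.1\mathrm i$ and its zero is $1/12$, so it is stable and minimum phase. With $L_y=2$ and $L_u=4$, its PG is $[0.6,-0.1,0,1.8,-0.15,0]^T$, which is regular. Use the values $\eta=0.5$, $\mu=10$ and $\lambda=2$ from [1], with a terminal constraint and any $N\ge6$.

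Start from rest with a sufficiently large set-point step. By Theorem 1, applying only the first move of each plan gives factorial divergence for every estimate in $\Omega$. By Theorem 2, applying all the moves gives convergence for almost every estimate in the same set.

In the divergent case, the estimate of the missing coefficient $b_0$ decays like $1/k$ while cycling through values approximately proportional to $1,\frac12,\frac14$. The stability of this three-cycle is the starting point of the proof.

## V. CONCLUSION

Under the conditions of Theorem 1, an unknown one-step delay makes pole-zero cancellation an attractor for certainty-equivalence control. The classical assumption on the estimates therefore cannot be replaced by genericity of the initial conditions. For linear plants with a controllable FFDL model, executing each terminal-constraint plan in full restores almost-everywhere convergence.

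We have not settled the receding-horizon problem for delay-free plants, longer delays, smaller pseudo orders or $\eta>1/2$. Nor have we treated a PG forecast that varies over the horizon, which [1] also allows.

## APPENDIX

### A. Proof of Lemma 1

Case (iii) is immediate. In case (ii), standard linear-quadratic theory [21] identifies $P_\theta$ as the stable spectral factor of $|B_\theta|^2+\lambda|A_\theta|^2$ on $|q|=1$, normalized by $P_\theta(0)=1$. For $\theta\in\mathcal O$ this function is positive on the circle. The factor is therefore unique and continuous in $\theta$.

For (i), write $e=qB_\theta\xi$ and $\Delta u=A_\theta\xi$. Then $x(k)=S_\theta[\xi(k-1),\dots,\xi(k-p)]^T$, where $S_\theta$ is a Sylvester matrix, invertible exactly when $\theta$ is regular. The terminal constraint becomes

$$\xi(k+N-p)=\dots=\xi(k+N-1)=0.$$

This problem in $\xi$ makes sense for every $\theta$. Since $A_\theta(0)=1$, the cost is strictly convex in the free variables. Its first move is a recursion $P_\theta\xi(k)=0$ with $P_\theta(0)=1$ and coefficients continuous in $\theta$.

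Shifting an optimal sequence and appending zero shows that the optimal cost decreases by at least $(B_\theta\xi(k))^2+\lambda(A_\theta\xi(k))^2$ at each step. Hence $A_\theta\xi$ and $B_\theta\xi$ tend to zero along every solution of the recursion. Any zero of $P_\theta$ in $|q|\le1$ is thus a common zero of $A_\theta$ and $B_\theta$.

There is no such zero for regular $\theta$. By density and continuity, there is none in $|q|<1$ for any $\theta$. For $\theta\in\mathcal O$ there is none on the circle either. ∎

### B. Proof of Theorem 1

The proof uses rescaling and averaging. Steps 1 and 2 construct a trap for a reduced system. Steps 3 and 4 choose a singular model and expand the controller near it. Step 5 shows that the adaptive loop obeys the reduced system.

**Step 1. A stable three-cycle.** Put $\alpha=1-\eta\in[\frac12,1)$, and

$$\alpha_1=1+\alpha,\quad\alpha_2=1+\alpha+\alpha^2,\quad\kappa=-\frac{\alpha_2}{\alpha_1},\quad\bar\tau=\frac{\alpha_1}2,\quad Q_s(\beta)=\kappa[(\beta-\bar\tau)^2-s].$$

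For $z=(\beta,\rho,\rho^-)$, write $d=\rho-\eta\beta$ and define

$$\Phi_s(z)=\big(\beta+d,\;Q_s(\beta+d)/d,\;\rho\big).$$

The third coordinate only records the previous value of $\rho$. For a three-cycle depending on $s$, with indices modulo 3, put

$$E(s)=\sum_{i=0}^2d_i\rho_i,\qquad D(s)=\sum_{i=0}^2d_i\rho_i\rho_{i-1}.$$

*Lemma 2:* There are $\bar s>0$, $\Gamma\ne0$ and $\beta^\circ$ such that:

(a) $\Phi_{\bar s}$ has a three-cycle with all multipliers inside the unit circle. Along its continuation in $s$, we have $E(\bar s)>0$, and $W(s)=2sE(s)-\Gamma D(s)$ satisfies $W(\bar s)=0$ and $W'(\bar s)<0$.

(b) The $\Phi_{\bar s}$-orbit $z_k^\circ$ of $(\beta^\circ,0,0)$ converges to this cycle. The numbers $|d_k^\circ|$ and $|\rho_{k+1}^\circ|$, $k\ge0$, are bounded away from zero.

*Proof:* Orbits satisfy

$$\rho_k=\beta_{k+1}-\alpha\beta_k,\qquad\rho_k(\beta_k-\beta_{k-1})=Q_s(\beta_k).\tag{9}$$

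At $s_*=\eta^2/4$ we have $Q_{s_*}=\kappa(\beta-1)(\beta-\alpha)$. Substitution verifies the cycle

$$(\beta_i)=(1,\alpha,\alpha^2),\qquad(\rho_i)=(0,0,\eta\alpha_2),\qquad(d_i)=(-\eta,-\alpha\eta,\eta\alpha_1).$$

Denote first variations by dots, and put $\psi=-\kappa\dot s/\eta$. Linearizing (9) gives

$$\dot\beta_1=T\dot\beta_0+\frac\psi{\alpha_1},\qquad\dot\beta_2=-\frac{\dot\beta_1}{\alpha_1}-\psi,\qquad\dot\beta_3=-\Lambda\dot\beta_1-\frac\psi{\alpha\alpha_1},$$

where

$$T=\alpha-\frac{\alpha_2}{\alpha_1^2}=\alpha-1+\frac\alpha{\alpha_1^2},\qquad\Lambda=\frac{\alpha_2}\alpha-\frac1{\alpha_1^2}.$$

The multipliers are $0$, $0$ and $-T\Lambda$. On $[\frac12,1]$, $T$ increases from $-5/18$ to $1/4$, and $0<\Lambda<7/2$. Thus $|T\Lambda|<35/36$, and the cycle continues smoothly and stably for $s$ near $s_*$.

To differentiate the cycle in $s$, take $\dot s=1$ and $\dot\beta_3=\dot\beta_0$. Then $\psi>0$, and

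$$\dot\beta_1=\frac{\psi\,\alpha_2}{\alpha\alpha_1^3(1+T\Lambda)}>0,\qquad\dot\rho_0=(1+\alpha\Lambda)\dot\beta_1+\frac\psi{\alpha_1}>0,\qquad\dot\rho_1=\kappa\dot\beta_1-\psi<0.$$

Consequently,

$$E(s_*)=d_2\rho_2>0,\qquad D(s_*)=0,\qquad D'(s_*)=\rho_2(d_0\dot\rho_0+d_2\dot\rho_1)<0.$$

Take $\bar s=s_*+\varepsilon$ and $\Gamma=2\bar sE(\bar s)/D(\bar s)$. Then $W(\bar s)=0$. As $\varepsilon\downarrow0$ we have $D'(\bar s)/D(\bar s)\sim1/\varepsilon$, so $W'(\bar s)\to-\infty$. This proves (a) for small $\varepsilon>0$.

Let bars denote the cycle at $\bar s$, and take $\beta^\circ=\bar\beta_1/\alpha$. Then $\beta_1^\circ=\bar\beta_1$. Both $d_0^\circ$ and $\bar d_0$ equal $-\eta+O(\varepsilon)$, so

$$\rho_1^\circ=\bar\rho_1\bar d_0/d_0^\circ=\bar\rho_1+O(\varepsilon^2).$$

The cycle is exponentially stable, uniformly for small $\varepsilon$. From time 1 onward, the first two coordinates therefore stay within $O(\varepsilon^2)$ of it and converge to it. Since $|\bar\rho_0|$ and $|\bar\rho_1|$ are of exact order $\varepsilon$, (b) follows. We now fix such an $\varepsilon$. ∎

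**Step 2. A trap that tolerates errors.**

*Lemma 3:* For every sufficiently small $\epsilon>0$ there is a $\delta>0$ with the following property. Suppose that a finite or infinite sequence satisfies

$$\begin{aligned}z_{k+1}&=\Phi_{s_k}(z_k)+\mathcal E,\\ \ell_{k+1}&=\ell_k-\ell_k^2(d_k\rho_k+\mathcal E),\\ s_{k+1}&=s_k+\ell_k(2s_kd_k\rho_k-\Gamma d_k\rho_k\rho_k^-+\mathcal E),\end{aligned}\tag{10}$$

where each $\mathcal E$ denotes an arbitrary error of norm at most $\delta$. Suppose also that $0<\ell_0\le\delta$, $\|z_0-z_0^\circ\|\le\delta$ and $|s_0-\bar s|\le\delta$. Then

$$\|z_k-z_k^\circ\|\le\epsilon,\qquad|s_k-\bar s|\le\epsilon,\qquad C^{-1}\le\ell_k\,(k+1/\ell_0)\le C,\tag{11}$$

where $C$ is independent of the sequence.

*Proof:* Let $\bar z(s)$ be the phase-zero point of the cycle. Choose a small interval $I=[\bar s-a,\bar s+a]$ on which $E>0$ and $(s-\bar s)W(s)<0$ for $s\ne\bar s$. In a suitable norm, $\Phi_s^3$ contracts toward $\bar z(s)$ by a factor $\vartheta<1$ on a ball of fixed radius, for every $s\in I$.

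Let $0<a'\ll a$. Suppose that $s_k\in I$, $\|z_k-\bar z(s_k)\|\le a'$ and $0<\ell_k\le2\delta$. Three applications of (10) give

$$\begin{aligned}\|z_{k+3}-\bar z(s_{k+3})\|&\le\vartheta a'+O(\delta),\\ \ell_{k+3}&=\ell_k-\ell_k^2[E(s_k)+O(a'+\delta)],\\ s_{k+3}&=s_k+\ell_k[W(s_k)+O(a'+\delta)].\end{aligned}$$

Choose $a'$, and then $\delta$, small enough for three things to hold. The first right-hand side is at most $a'$. The bracket containing $E$ is bounded below by a positive constant. The bracket containing $W$ has the sign of $W(s_k)$ whenever $|s_k-\bar s|\ge a/2$.

Then $s_k$ moves by $O(\delta)$, and it moves inward in the outer half of $I$. All three hypotheses therefore hold again at time $k+3$. Moreover, $1/\ell_{k+3}-1/\ell_k$ lies between two positive constants.

By Lemma 2(b), there is a multiple $k_1$ of 3 from which onward $z_k^\circ$ stays within $a'/2$ of the cycle. For small $\delta$, the sequence follows $z_k^\circ$ closely up to time $k_1$ and satisfies the hypotheses there. Taking $a$ small compared with $\epsilon$ proves (11). ∎

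**Step 3. Choice of the singular model.** Let $\tilde A(q)=(1-q)^{n-1}$. We seek $q_0\in(-1,0)$ and nonzero $g,h$. Let $\tilde B$ be the affine polynomial with $\tilde B(q_0)=g$ and $\tilde B(0)=b-h$. Define the model $\theta_*$ by

$$A_*=(1-q/q_0)^2\tilde A,\qquad B_*=q(1-q/q_0)\tilde B.$$

This is possible because $n\ge2$ and $m\ge4$. In this model $b_0=0$ and $b_1=b-h$. We require $\tilde B(1)\ne0$, so that $\theta_*\in\mathcal O$. With $c=P_{\theta_*}(q_0)g/\tilde A(q_0)$, we also require

$$\eta^2h=\alpha\kappa c,\qquad\Gamma\eta h\tilde A(q_0)=-b\,g^2q_0^2(1-q_0)\bar\tau.\tag{12}$$

For every $\theta\in\mathcal O$, stability of $P_\theta$ implies

$$P_\theta(q_0)\in\Pi:=[(1-|q_0|)^p,(1+|q_0|)^p].$$

For a trial value $\pi\in\Pi$, put

$$\nu=-\frac{\alpha\kappa\pi}{\eta^2\tilde A(q_0)},\qquad g=\frac{\Gamma\eta\nu\tilde A(q_0)}{b\,q_0^2(1-q_0)\bar\tau},\qquad h=-\nu g.$$

These values solve (12) with $\pi$ in place of $P_{\theta_*}(q_0)$.

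We have $-\alpha\kappa/\eta^2>2$. Fix $q_0<0$ so close to zero that $\nu\ge2$ and $|g|\ge|b|$ for all $\pi\in\Pi$. Then

$$\tilde B(0)/g=\nu+b/g\ge1=\tilde B(q_0)/g.$$

Since $\tilde B$ is affine and $q_0<0$, it follows that $\tilde B(1)/g\ge1$.

We thus have a continuous path $\theta(\pi)$ in $\mathcal O$. The continuous map $\pi\mapsto P_{\theta(\pi)}(q_0)$ sends $\Pi$ into itself, so it has a fixed point. The corresponding model is the required $\theta_*$.

**Step 4. The controller near $\theta_*$.** For $\theta$ near $\theta_*$, let $q_1,q_2$ be the two zeros of $A_\theta$ near $q_0$. They may be complex or equal. Writing $B[q_1,q_2]$ for the divided difference, define

$$\tau=b_0-\tfrac12\big(B(q_1)+B(q_2)\big),\qquad\Sigma=\tfrac14(q_1-q_2)^2,\qquad\sigma=\Sigma\,B[q_1,q_2]^2.$$

These are real analytic functions of $\theta$, being symmetric in $q_1,q_2$. None depends on $b_0$, and $\Sigma$ depends only on the $a_i$. We have

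$$R:=B(q_1)B(q_2)=(b_0-\tau)^2-\sigma.\tag{13}$$

At $\theta_*$, all of $\tau,\Sigma,\sigma$ vanish, and

$$B[q_1,q_2]=-g,\qquad\frac{\partial\tau}{\partial b_1}=-q_0,\qquad\frac{\partial\Sigma}{\partial a_1}=\frac{q_0^3(1-q_0)}{\tilde A(q_0)}.\tag{14}$$

For the last identity, factor $(q-\frac{q_1+q_2}2)^2-\Sigma$ out of $A_\theta$. Differentiate with respect to $a_1$ at $q=q_0$, using $\partial A_\theta/\partial a_1=-q(1-q)$. By (14), the map $\theta\mapsto(b_0,\tau,\sigma)$ is a submersion at $\theta_*$.

The other zeros of $A_\theta$ lie near 1, where $B_\theta\ne0$, and the leading coefficient of $A_\theta$ is nonzero. Hence the determinant of (4) is $R$ times a nonvanishing analytic function. By Cramer's rule, $(RX,RY)$ extends continuously to $\theta_*$.

Its limit satisfies $A_*X_*+qB_*Y_*=0$. Coprimeness and the degree bounds give, for some scalar $\chi$,

$$Y_*=\chi(1-q/q_0)\tilde A,\qquad X_*=-\chi q^2\tilde B.$$

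To find $\chi$, evaluate the polynomial equation in (7) at $q_1$. This gives $RY(q_1)=P(q_1)B(q_2)/q_1$, and symmetrically at $q_2$. Taking the divided difference and letting $\theta\to\theta_*$ gives $Y_*'(q_0)=P_{\theta_*}(q_0)g/q_0$. Hence $\chi=-c$.

Let $X_i,Y_i$ denote the coefficients of $X,Y$. As $\theta\to\theta_*$ through regular models, all coefficients are $O(1/|R|)$, and

$$RY_0\to-c,\qquad RX_2\to c(b-h),\qquad X_1=-b_0Y_0+O(1),\qquad Y(1)\to\frac{P_{\theta_*}(1)}{B_*(1)}\ne0.\tag{15}$$

The last two relations come from the coefficient of $q$ in (7), and from evaluation at $q=1$.

Write $v_k=\Delta u(k)$ and $w_k=\Delta y(k)$. Express each error in (7) through $e(k)$ and output increments. With $\theta=\hat\phi(k+1)$, this gives

$$v_{k+1}=-X_1v_k-X_2v_{k-1}-Y_0w_{k+1}-Y(1)e(k)+O(M_k/|R|).\tag{16}$$

Similarly, with $\theta=\hat\phi(0)$,

$$v_0=-Y(1)e(0)+O(I_0/|R|).\tag{17}$$

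**Step 5. The adaptive loop obeys (10).** Define

$$t_k=\frac{\tau(\hat\phi(k))}{\bar\tau},\qquad r_k=\frac{v_{k-1}}{v_k},\qquad\ell_k=\frac{q_0t_k}{\eta h\bar\tau},$$

$$\beta_k=\frac{\hat b_0(k)}{t_k},\qquad\rho_k=\frac{\eta hr_k}{t_k},\qquad s_k=\frac{\sigma(\hat\phi(k))}{t_k^2}.$$

Put $z_k=(\beta_k,\rho_k,\rho_{k-1})$, with $\rho_{-1}=0$.

Choose $\epsilon$ so small that (11) keeps $d_k$, $Q_{s_k}(\beta_k+d_k)$ and, for $k\ge1$, $\rho_k$ bounded away from zero. Lemma 2(b) permits this. Take $\delta$ from Lemma 3, and let $\delta'\ll\delta$.

By the submersion property, there is a nonempty open set of models on which

$$\|\theta-\theta_*\|<\delta',\qquad0<\ell_0<\delta',\qquad|\beta_0-\beta^\circ|<\delta',\qquad|s_0-\bar s|<\delta'.$$

Let $\Omega$ be an open ball whose closure consists of regular models in this set. By (15) and (17), we can then choose $0<\gamma\le\delta'$ so that (8) implies

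$$v_0\ne0,\qquad|e(0)|\le C|v_0|,\qquad I_0+\sqrt\mu\le|t_0|^6|v_0|.\tag{18}$$

The initial hypotheses of Lemma 3 follow.

In the rest of this step, constants are independent of $k$, $\delta'$, the plant and the initial data. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta'$, uniformly in all the others.

We argue by induction. Suppose that, up to time $k$, the estimates are regular and the $v_j$ are nonzero. Suppose also that (10) holds for every earlier step, and that in those steps all estimated coefficients other than $\hat b_0$ changed by $O(t_j^2)$.

Lemma 3 gives (11) up to time $k$. In particular, $\sum_{j\le k}t_j^2=O(\delta')$ and $\hat b_0(k)=O(\delta')$. Hence $\hat\phi(k)=\theta_*+o(1)$. Write $t=t_k$.

*Older signals.* Put $\bar v_j=|v_j|$ for $j\ge0$, and $\bar v_{-i}=|t_0|^{2i}|v_0|$ for $i=1,2,3$. By (11), $\bar v_{j-1}\le C|t_j|\bar v_j$, where $t_j=t_0$ for $j<0$. Consecutive $t_j$ have ratio $1+o(1)$.

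From (3), (18) and induction on $j$,

$$M_j\le(|b|+2)\bar v_{j-2},\qquad-1\le j\le k.$$

Therefore

$$M_k=O(t^2)|v_k|,\qquad M_{k-1}=O(|t|^3)|v_k|,\qquad e(k)=O(|v_k|),\qquad\mu=O(t^2)v_k^2.\tag{19}$$

Using (3) again,

$$\frac{w_{k+1}}{v_k}=br_k+t\,o(1),\qquad\frac{w_k}{v_k}=\frac{b\,t^2}{(\eta h)^2}\big(\rho_k\rho_{k-1}+o(1)\big).\tag{20}$$

For $k=0$, the second relation follows directly from (18).

*The estimator.* By (19), $\mu+\|\Delta H(k)\|^2=v_k^2(1+O(t^2))$. The prediction error divided by $v_k$ is $hr_k-\hat b_0(k)+t\,o(1)$. Let $\Delta$ now denote the change from time $k$ to time $k+1$. Equation (5) gives

$$\Delta\hat b_0=t(d_k+o(1)),\qquad\Delta\hat\phi=\Delta\hat b_0\,\Delta H(k)/v_k.$$

It follows from (19) and (20) that

$$\Delta\hat b_1=\frac{t^2}{\eta h}(d_k\rho_k+o(1)),\qquad\Delta\hat a_1=\frac{b\,t^3}{(\eta h)^2}(d_k\rho_k\rho_{k-1}+o(1)).$$

For $i\ge2$, we have $\Delta\hat b_i=O(|t|^3)$ and $\Delta\hat a_i=O(t^4)$.

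Now use (14). Since $\Sigma=O(t^2)$ and $B[q_1,q_2]$ changes by $O(t^2)$, that change contributes only $O(t^4)$ to $\Delta\sigma$. With the second equation of (12), we obtain

$$\Delta t=-t\ell_k(d_k\rho_k+o(1)),\qquad\Delta\sigma=-t^2\ell_k(\Gamma d_k\rho_k\rho_{k-1}+o(1)).$$

These give the second and third equations of (10), with $o(1)$ errors. They also give $\beta_{k+1}=\beta_k+d_k+o(1)$.

*The next input.* By (13),

$$R(\hat\phi(k+1))=\frac{t^2}\kappa\big(Q_{s_k}(\beta_k+d_k)+o(1)\big)\ne0.$$

Thus $\hat\phi(k+1)$ is regular. Substituting (15), (19) and (20) into (16) gives

$$R\,\frac{v_{k+1}}{v_k}=c\big(hr_k-\hat b_0(k+1)\big)+t\,o(1)=c\,t\Big(\frac{\alpha d_k}\eta+o(1)\Big)\ne0.$$

So $v_{k+1}\ne0$. The first equation of (12) now yields

$$\rho_{k+1}=\frac{\eta^2h}{\alpha\kappa c}\,\frac{Q_{s_k}(\beta_k+d_k)}{d_k}+o(1)=\frac{Q_{s_k}(\beta_k+d_k)}{d_k}+o(1).$$

For small enough $\delta'$, all the errors are at most $\delta$. Thus (10) holds for this step, and the induction is complete. This proves 1).

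**Step 6. Limits.** By (11), $|t_k|$ is of exact order $1/k$. Hence $\hat b_0(k)\to0$, and all other coefficients have summable increments. The estimate converges to a model near $\theta_*$ with $b_0=\tau=\sigma=0$. By (13), $B$ vanishes there at a zero of $A$ near $q_0$. This proves 2).

Since $|\rho_k|$ is bounded above and away from zero for $k\ge1$, the ratio $|v_k/v_{k-1}|$ is of exact order $k$. Thus $\log|v_k|=k\log k+O(k)$.

By (3) and the bound on $M_k$, $|w_{k+1}|$ is comparable to $|v_{k-1}|$ for $k\ge1$. Consequently $|w_{k+1}/w_k|\to\infty$ and $e(k)/w_k\to1$. This proves 3). ∎

### C. Proof of Corollary 1

A regular model is controllable. It is also detectable from $e$, because a free response with $e\equiv0$ reaches the zero state in finitely many steps. Its finite-horizon Riccati matrices therefore increase to the stabilizing solution, which is continuous in $\theta$.

By Dini's theorem, the matrices, and hence the gains, converge locally uniformly on the regular set. Every estimate on the trajectory of Theorem 1 is regular, and every regressor is nonzero. Induction on $k$ gives $e_N(k)\to e(k)$ for each fixed $k$. Since $|e(k)|\to\infty$, the claim follows. ∎

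### D. Proofs of Theorems 2 and 3

*Lemma 4:* Let $\mathcal K$ be a compact set of regular models, and let $\mathcal B$ be a bounded set of models. There are $K_0,\epsilon_0>0$ with the following property. Apply an input block $U\ne0$ of length $N$ to models $\phi\in\mathcal K$ and $\theta\in\mathcal B$, from the same state $x$. Suppose that each of the following is at most $\epsilon_0\|U\|$:

- the norm of $x$;
- the norm of the terminal state of $\theta$;
- the largest difference between the two state trajectories.

Then $\theta$ is regular, and $\|U_\theta(x')\|\le K_0\|x'\|$ for every $x'$.

*Proof:* Choose a compact neighborhood $\mathcal K'$ of $\mathcal K$ consisting of regular models. The linear map $U_\theta$ is continuous in $\theta$ on $\mathcal K'$. Let $K_0$ bound its norm there. It suffices to show that $\theta\in\mathcal K'$ when $\epsilon_0$ is small.

Otherwise, normalize $\|U\|=1$, let $\epsilon_0\to0$ and pass to a subsequence. We obtain $\phi\in\mathcal K$ and $\theta\ne\phi$ that share a trajectory from state zero to state zero, with nonzero input.

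Extend this trajectory by zero. Its input and error are then polynomials $v(q)\ne0$ and $e(q)$ satisfying

$$A_\phi e=qB_\phi v,\qquad A_\theta e=qB_\theta v.$$

Hence $A_\phi B_\theta=A_\theta B_\phi$. The pair $X=B_\theta-B_\phi$, $Y=(A_\phi-A_\theta)/q$ therefore lies in the kernel of (4) for $\phi$. Regularity of $\phi$ forces $\theta=\phi$, a contradiction. ∎

Below, $x_j=x(jN)$, $U_j$ is the applied input block, and $Z_j=\|x_j\|+\|U_j\|$. Throughout block $j$, the states and regressors are $O(Z_j)$.

*Proof of Theorem 2:* For fixed initial signals, $\hat\phi(jN)$ is a rational function of $\hat\phi(0)$. It is defined at $\hat\phi(0)=\phi$ and equals $\phi$ there. Its Sylvester determinant is thus a rational function that is not identically zero. Taking the union of the exceptional sets over $j$ proves 1).

For 2), put

$$\varepsilon_k=\frac{|(\phi-\hat\phi(k))^T\Delta H(k)|}{(\mu+\|\Delta H(k)\|^2)^{1/2}}.$$

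Expanding (5) gives

$$\|\hat\phi(k+1)-\phi\|^2\le\|\hat\phi(k)-\phi\|^2-\eta(2-\eta)\varepsilon_k^2.$$

So the estimates are bounded, $\varepsilon_k\to0$, and $\hat\phi(k+1)-\hat\phi(k)\to0$.

It follows that $(\phi-\hat\phi(jN))^T\Delta H(k)=o(1)(1+Z_j)$ throughout block $j$, as $j\to\infty$. The actual and planned trajectories differ by the same order. In particular,

$$\|x_{j+1}\|=o(1)(1+Z_j).\tag{21}$$

Fix $\varepsilon>0$, and use Lemma 4 with $\mathcal K=\{\phi\}$. For large $j$, its hypotheses hold whenever $\|U_j\|\ge\varepsilon$ and $\|x_j\|\le\epsilon_0\|U_j\|$. In every case, therefore,

$$\|U_j\|\le\varepsilon+\max\{K_0,1/\epsilon_0\}\|x_j\|\qquad\text{for large }j.\tag{22}$$

Equations (21) and (22) give $\|x_{j+1}\|\le o(1)(1+\|x_j\|)$, so $x_j\to0$. Since $\varepsilon$ is arbitrary, $U_j\to0$ too. Thus $e(k)\to0$ and $\Delta u(k)\to0$.

Summing (2) shows that $y(k+1)-\sum_i a_iy(k+1-i)-\sum_i b_iu(k-i)$ is constant. Hence $B_\phi(1)u(k)$ converges. Finally, $B_\phi(1)\ne0$, because $\phi$ is regular and $A_\phi(1)=0$. ∎

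*Proof of Theorem 3:* Put

$$\varepsilon_k=|(\phi(k)-\hat\phi(k))^T\Delta H(k)|/\|\Delta H(k)\|,$$

with $\varepsilon_k=0$ when $\Delta H(k)=0$. Projection onto the ball is nonexpansive. Hence $\|\hat\phi(k+1)-\hat\phi(k)\|\le\eta\varepsilon_k$, and

$$\|\hat\phi(k+1)-\phi(k+1)\|^2\le\|\hat\phi(k)-\phi(k)\|^2-\eta(2-\eta)\varepsilon_k^2+4\bar b\gamma.$$

Summation gives

$$\sum_{k<jN}\varepsilon_k^2\le C(1+\gamma j).\tag{23}$$

In this proof, $C$ is independent of $K$, $\gamma$ and the initial data.

Let $\gamma\le\epsilon$, and call a block *quiet* if all its $\varepsilon_k$ are at most $\epsilon$. In a quiet block, the actual trajectory is within $C\epsilon Z_j$ of the trajectories of both frozen models, $\phi(jN)$ and $\hat\phi(jN)$.

If $x_j=0$, the state remains zero, so assume $x_j\ne0$. Suppose that the plan in a quiet block was scaled or replaced. Then $\|U_j\|=K\|x_j\|$. The predicted terminal state is a multiple, between zero and one, of the free response from $x_j$. Its norm is therefore at most $C\|U_j\|/K$.

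For all sufficiently large $K$ and small $\epsilon$, Lemma 4 applies. It says that the estimate is regular and that its plan has norm at most $K_0\|x_j\|<K\|x_j\|$. This is a contradiction.

Thus every quiet block executes the full plan. Reducing $\epsilon$ if necessary, we get

$$\|x_{j+1}\|\le C\epsilon(1+K)\|x_j\|\le\tfrac12\|x_j\|.$$

Any other block multiplies $\|x_j\|$ by at most $C(1+K)$. By (23), at most $C(1+\gamma j)/\epsilon^2$ of the first $j$ blocks are not quiet.

For sufficiently small $\gamma$, these bounds give $\|x_j\|\le C'(3/4)^j\|x_0\|$, where $C'$ depends on $K$ and $\epsilon$ but not on the initial data. Since $Z_j\le(1+K)\|x_j\|$, the exponential bound extends to all times. The input increments are then summable, so $u(k)$ converges. ∎
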